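\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ind}{\mathbf 1}
\newcommand{\GG}{\mathbb G}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{P}{\to}}

\title{Necessary and Sufficient Conditions for Asymptotic Normality of the Empirical Cross-over Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Empirical Cross-over Function is a sum of two trimmed means minus two sample quantiles. Among distributions with a finite mean, we find all those for which it is asymptotically normal under some norming and centering. They include distributions whose sample quantile is not asymptotically normal under any norming. We also give necessary and sufficient conditions for the CLT at rate $\sqrt n$, for the functional CLT on compact intervals, and for a weighted functional CLT on the whole unit interval.
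\end{abstract}

\noindent\textbf{Keywords} Clustering $\cdot$ L-statistics $\cdot$ Domain of attraction $\cdot$ Functional CLT

\section{Introduction}

Let $W_{(1)}\le\dots\le W_{(n)}$ be the order statistics of an i.i.d.\ sample $W_1,\dots,W_n$ with distribution function $F$ and quantile function $Q$. The \emph{Empirical Cross-over Function} (ECF) of \citet{BPD1} is given, for $1\le k\le n-1$, by
\begin{equation}\label{ecf}
G_n(p)=\frac1k\sum_{j=1}^kW_{(j)}-W_{(k)}+\frac1{n-k}\sum_{j=k+1}^nW_{(j)}-W_{(k+1)},\qquad \frac{k-1}n\le p<\frac kn .
\end{equation}
Write $G$ for its population version and $U_n=\sqrt n(G_n-G)$. Those authors assume that $F$ is invertible and twice differentiable, with a finite variance. They prove that $U_n(p)$ is asymptotically normal and that $U_n$ converges to a Gaussian process in $D[a,b]$ for $0<a<b<1$. We determine exactly when such statements hold.

The ECF is an L-statistic, and exact conditions are known for several other members of that family. See \citet{Smirnov} for a sample quantile, \citet{Stigler} and \citet{CHM} for trimmed sums, and \citet{MS} for regularly varying score functions. For processes, \citet{BK} characterize convergence of the quantile process in $L^1(0,1)$, and the preprint \citet{IQP} treats the integrated quantile process in the uniform norm. Conditions that are necessary for the separate terms of (\ref{ecf}) need not be necessary for $G_n$. The terms are dependent and have opposite signs, and Example~\ref{exotic} shows that $G_n(p)$ can be asymptotically normal when $W_{(k)}$ is not.

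The ECF originates in the two-means criterion of \citet{Hartigan}. The asymptotics of $k$-means were developed by \citet{Pollard} and, in a nonregular case, by \citet{SB}. \citet{BPD2} use the functional CLT to study the zero of $G_n$ in $[a,b]$ when $Q$ is twice continuously differentiable, and they point out difficulties near $0$ and $1$. \citet{Bharath} considers $\beta$-mixing data, with a different sample criterion that contains no sample quantiles. These papers give sufficient conditions.

Our first result, Theorem~\ref{th:doa}, describes the domain of attraction of the normal law for $G_n(p)$, with explicit norming constants and no assumption on smoothness or variance. Theorem~\ref{th:clt} finds all limit laws of $U_n(p)$; there is a normal limit exactly when the variance is finite and $Q$ is differentiable at $p$. By Theorem~\ref{th:fclt}, the functional CLT holds exactly when the variance is finite and $Q$ is continuously differentiable on $[a,b]$. Theorem~\ref{th:whole} extends the functional CLT to $[0,1]$ under a necessary and sufficient series test. In Theorems~\ref{th:clt} and~\ref{th:fclt} sufficiency follows by standard arguments, and the contribution is necessity.

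\section{Empirical Cross-over Function}

We make a single assumption throughout; the finite mean is needed to define $G$.
\begin{description}
\item[$A0$.] $F$ is nondegenerate and $E|W_1|<\infty$.
\end{description}
We take $Q(u)=\inf\{x:F(x)>u\}$, which is right-continuous, and write $W_i=Q(\xi_i)$ with $\xi_i$ i.i.d.\ uniform on $(0,1)$. The cluster means and the \emph{cross-over function} are
\[
\mu_l(p)=\frac1p\int_0^pQ,\qquad \mu_u(p)=\frac1{1-p}\int_p^1Q,\qquad G=M-2Q,\quad\text{where } M=\mu_l+\mu_u .
\]
Unless stated otherwise, $k=\lfloor np\rfloor+1$. We put
\[
H_n(p)=W_{(k)}+W_{(k+1)}-2Q(p).
\]
When $p\in(0,1)$ is fixed we drop it from the notation and set $q=Q(p)$,
\[
c=\frac{q-\mu_l}{p}+\frac{\mu_u-q}{1-p},\qquad
\eta(u)=\frac{Q(u)-\mu_l}{p}\ind_{u<p}+\frac{Q(u)-\mu_u}{1-p}\ind_{u\ge p},\qquad \eta=\eta(\xi_1),
\]
and $\Delta(t)=G(p+t)-G(p)$. If $Q$ is continuous at $p$, then $\eta$ is not a.s.\ zero by $A0$, and $M'(p)=c$, so that
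\begin{equation}\label{delta}
\Delta(t)=ct-2\{Q(p+t)-q\}+o(t),\qquad t\to0 .
\end{equation}
With $K(x)=E\min(1,\eta^2/x^2)$, our norming constants $a_n$ are defined by
\begin{equation}\label{norming}
d_n=\inf\{d>0:nK(nd)\le1\},\qquad e_n=\int_{-1}^1|\Delta(z/\sqrt n)|\,dz,\qquad a_n^2=d_n^2+p(1-p)e_n^2 .
\end{equation}

\begin{remark}\label{rem:dn}
The constant $d_n$ measures the fluctuation within the two clusters, and $e_n$ measures the effect of moving the boundary between them. Since $nK(nd)\to0$ by dominated convergence, $d_n\to0$. Since $nK(x\sqrt n)\to E\eta^2/x^2$ by monotone convergence, $nd_n^2\to E\eta^2\in[0,\infty]$.
\end{remark}

\begin{remark}
If $Q$ is differentiable at $p$, define
\[
\theta_p=\frac{W_1-Q(p)}{p}\ind_{\xi_1<p}+\frac{W_1-Q(p)}{1-p}\ind_{\xi_1\ge p}+2Q'(p)\ind_{\xi_1<p}.
\]
When $F$ has a positive continuous density, this is the variable $\theta_p$ of \citet{BPD1}. It differs from $\eta-G'(p)\ind_{\xi_1<p}$ by a constant, whence $\operatorname{Var}(\theta_p)=E\eta^2+p(1-p)G'(p)^2$.
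\end{remark}

Below, $\zeta$ is standard normal and $Z$ is $N(0,p(1-p))$. Constants count as normal variables. A sequence is \emph{shift-tight} if it is tight after subtracting suitable constants. We use the convergence of types theorem, and Cram\'er's theorem that independent summands of a normal variable are normal \citep{Loeve}.

\section{Limit theorems for $G_n$}

We first fix $p$ and separate $G_n(p)$ into two asymptotically independent parts. Let $N$ be binomial$(n,p)$, let $X_i$ be uniform on $(0,p)$ and $X_i'$ uniform on $(p,1)$, all independent. Up to order, the uniform sample can be generated as $X_1,\dots,X_N,X_1',\dots,X_{n-N}'$. The variables
\[
S_n=\frac1n\Big\{\sum_{i=1}^k\eta(X_i)+\sum_{i=1}^{n-k}\eta(X_i')\Big\},\qquad Z_n=\frac{np-N}{\sqrt n}
\]
are independent, each summand of $S_n$ has mean zero, and $Z_n\dto Z$. The representation of \citet{Bahadur}, applied to the uniform sample, gives
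\begin{equation}\label{bahadur}
\sqrt n(\xi_{(k+i)}-p)=Z_n+o_p(1),\qquad i=0,1 .
\end{equation}
The first lemma refines the comparison of trimmed and truncated sums in \citet{BPD1}.

\begin{lemma}\label{lem:dec}
$G_n(p)-G(p)=S_n+cZ_n/\sqrt n-(1+o_p(1))H_n+o_p(n^{-1/2})$.
\end{lemma}

\begin{proof}
By shift invariance we may take $q=0$. Then
\[
\sum_{j\le k}W_{(j)}=\sum_{i\le N}Q(X_i)+R,\qquad \sum_{j>k}W_{(j)}=\sum_{i\le n-N}Q(X_i')-R,
\]
where $R$ is the sum of $|W_{(j)}|$ over $\min(k,N)<j\le\max(k,N)$. If $N\ne k$, then $W_{(k)}$ and $W_{(k+1)}$ lie on the same side of $0$, and each term of $R$ is at most $|H_n|$. Hence $R/n\le O_p(n^{-1/2})|H_n|$.

Since $N-k=O_p(\sqrt n)$ is independent of the $X_i$, the law of large numbers gives $\sum_{i\le N}\eta(X_i)-\sum_{i\le k}\eta(X_i)=o_p(\sqrt n)$. Using $Q(X_i)=\mu_l+p\,\eta(X_i)$, we obtain
\[
\frac1k\sum_{i\le N}Q(X_i)=\mu_l-\frac{\mu_lZ_n}{p\sqrt n}+\frac1n\sum_{i\le k}\eta(X_i)+o_p(n^{-1/2}).
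\]
The upper sum is treated in the same way, with second term $+\mu_uZ_n/\{(1-p)\sqrt n\}$. Adding the two expansions proves the lemma.
\end{proof}

\begin{remark}\label{rem:jump}
If $Q$ has a jump of size $J>0$ at $p$, Lemma~\ref{lem:dec} and (\ref{bahadur}) show that $G_n(p)-G(p)$ converges in law to the uniform distribution on $\{0,2J\}$.
\end{remark}

The next two lemmas hold along any subsequence of the integers. In both, $\alpha_n>0$ and $\beta_n$ are arbitrary constants.

\begin{lemma}\label{lem:sum}
\begin{enumerate}
\item[(a)] The sequence $\sqrt nS_n$ is shift-tight if and only if $EW_1^2<\infty$, and then $\sqrt nS_n\dto N(0,E\eta^2)$.
\item[(b)] If $S_n/\alpha_n$ is shift-tight and $n'/n\to\tau\in(0,\infty)$, then $S_{n'}/\alpha_n$ is shift-tight.
\item[(c)] Let $\liminf\sqrt n\alpha_n>0$ and $v\ge0$. There are constants $m_n$ with $(S_n-m_n)/\alpha_n\dto N(0,v)$ if and only if $d_n/\alpha_n\to\sqrt v$ and
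\begin{equation}\label{tail}
nP(|W_1|>\varepsilon n\alpha_n)\to0\quad\text{for every }\varepsilon>0 .
\end{equation}
In that case $nK(xn\alpha_n)\to v/x^2$ for $x>0$, and one can take $m_n=O(E|\eta|\ind_{|\eta|>n\alpha_n})$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetrization, shift-tightness is equivalent to equicontinuity at $0$ of the moduli of the characteristic functions. For $nS_n$ the modulus is $|\varphi_1|^k|\varphi_2|^{n-k}$, where $\varphi_1,\varphi_2$ belong to $\eta(X_1),\eta(X_1')$. The modulus for $n'S_{n'}$ is at least a fixed power of this, which proves (b). If $\sqrt nS_n$ is shift-tight, then $n(1-|\varphi_i(t/\sqrt n)|^2)$ is bounded for some $t>0$, and Fatou's lemma shows that both variances are finite. The rest of (a) is the usual CLT.

In (c), $W_1$ can be replaced by $\eta$ in (\ref{tail}). By the normal convergence criterion for triangular arrays \citep{Loeve}, the convergence holds if and only if (\ref{tail}) holds and the variances of the summands of $S_n/\alpha_n$, truncated at $1$, have a sum tending to $v$. The truncated means then serve as centering, which gives the bound on $m_n$. The truncated means of $\eta(X_1)$ and $\eta(X_1')$ tend to $0$, and $n\alpha_n^2$ is bounded below. So, under (\ref{tail}), the variance condition reads $nK(n\alpha_n)\to v$. Also under (\ref{tail}),
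\[
nK(xn\alpha_n)=x^{-2}nK(n\alpha_n)+o(1),\qquad x>0 .
\]
As $K$ is monotone, $nK(n\alpha_n)\to v$ is therefore equivalent to $d_n/\alpha_n\to\sqrt v$.
\end{proof}

Following the approach of \citet{CHM} to trimmed sums, we study subsequential limits of rescaled quantile functions. Put
\[
T_n=\frac{G_n(p)-\beta_n}{\alpha_n},\quad S_n^*=S_n+G(p)-\beta_n,\quad
h_n(z)=\frac{Q(p+z/\sqrt n)-q}{\alpha_n},\quad g_n(z)=\frac{\Delta(z/\sqrt n)}{\alpha_n}.
\]

\begin{lemma}\label{lem:comp}
Let $Q$ be continuous at $p$.
\begin{enumerate}
\item[(a)] Suppose that $\liminf\sqrt n\alpha_n>0$, $c/(\sqrt n\alpha_n)\to\gamma$, $S_n^*/\alpha_n\dto S$, and $h_n$ converges pointwise to a finite function $h$. Put $g(z)=\gamma z-2h(z)$. Then $g_n\to g$ pointwise and boundedly on compact sets, and $T_n\dto S+g(Z)$ with $S$ and $Z$ independent.
\item[(b)] If $T_n$ is tight, the hypotheses of (a) hold along some subsequence.
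\end{enumerate}
\end{lemma}

\begin{proof}
By monotonicity, $h_n(z_n)\to h(z)$ whenever $z_n$ tends to a continuity point $z$ of $h$. By (\ref{delta}) the same holds for $g_n$ and $g$. Part (a) now follows from (\ref{delta}), (\ref{bahadur}), Lemma~\ref{lem:dec} and the extended continuous mapping theorem.

For (b), fix $z_0>0$ and put $D_n=Q(p+z_0/\sqrt n)-Q(p-z_0/\sqrt n)$ and $A_n=D_n+n^{-1/2}$. We claim that $A_n=O(\alpha_n)$. If not, then along a subsequence
\begin{equation}\label{degenerate}
A_n^{-1}\big\{S_n^*+cZ_n/\sqrt n-(1+o_p(1))H_n\big\}\pto0 .
\end{equation}
By Helly's theorem we may assume that $\alpha_nh_n/A_n\to\bar h$ on $[-z_0,z_0]$ and $c/(\sqrt nA_n)\to\bar\gamma$. Take a continuity point $z_1\in(-z_0,z_0)$ of $\bar h$, and put $\ell=2\bar h(z_1)-\bar\gamma z_1$. Given $\varepsilon>0$, (\ref{bahadur}) and (\ref{degenerate}) show that for small $\delta>0$
\[
P\big(|Z_n-z_1|<\delta,\ |S_n^*/A_n-\ell|>\varepsilon\big)\to0 .
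\]
The two events are independent, so $S_n^*/A_n\pto\ell$. Since $E\eta^2>0$, Lemma~\ref{lem:sum}(a) forces $\sqrt nA_n\to\infty$. Hence $D_n/A_n\to1$ and, by (\ref{degenerate}), $H_n/A_n\pto\ell$. However, each of the events $H_n\ge2\alpha_nh_n(z_0)$ and $H_n\le2\alpha_nh_n(-z_0)$ has probability bounded away from zero, and the two thresholds differ by $2D_n$. This contradiction proves the claim.

Thus $1/(\sqrt n\alpha_n)$ and each $h_n(z)$ are bounded. It follows that $H_n/\alpha_n$ is tight, and then so is $S_n^*/\alpha_n$ by Lemma~\ref{lem:dec}. Helly's theorem completes the proof.
\end{proof}

The limit $g$ need not be monotone, and many functions map a given normal law to a normal law. Such transformations were studied by \citet{Ghosh} and \citet{Eidlin}, among others. We need to identify those that work for all centered normal laws, without knowing how the mean and variance of the image depend on the scale.

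\begin{lemma}\label{lem:rigid}
Let $g(z)=\gamma z-2h(z)$, with $h$ finite and nondecreasing and $h(0)=0$. If $g(\lambda\zeta)$ is normal for every $\lambda>0$, then there is $s\ge0$ such that $g(-z)=-g(z)$ and $|g(z)|=s|z|$ for a.e.\ $z$.
\end{lemma}

\begin{proof}
As $\lambda\to0$, the law of $g(\lambda\zeta)$ tends to the one with mass $1/2$ at each of $g(0+)$ and $g(0-)$. This limit is normal, so $g(0+)=g(0-)=0$. If $g$ is a.e.\ constant, we can take $s=0$. Otherwise $g(\zeta/\sqrt\tau)$ is $N(m(\tau),1/\phi(\tau))$ for $\tau>0$, where $m$ and $\phi$ are continuous, and $m\to0$ and $\phi\to\infty$ as $\tau\to\infty$.

The function $g$ is differentiable a.e. Its set of differentiability is a countable union of sets on which it is Lipschitz, so the area formula applies there \citep[3.1.8 and 3.2.5]{Federer}. In particular $\{g'=0\}$ has a null image, and it is itself null because $g(\zeta)$ has a density. Let $\mathcal Z_y$ be the set of solutions of $g(z)=y$ at which $g'$ exists and is nonzero. For Borel $u\ge0$ the area formula states that
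\[
\int u(z)|g'(z)|\,dz=\int\sum_{z\in\mathcal Z_y}u(z)\,dy .
\]
As $g'$ is locally integrable, $\mathcal Z_y$ is locally finite for a.e.\ $y$. Computing the density of $g(\zeta/\sqrt\tau)$ gives
\begin{equation}\label{dirichlet}
L_y(\tau):=\sum_{z\in\mathcal Z_y}\frac{e^{-\tau z^2/2}}{|g'(z)|}=\sqrt{\phi/\tau}\;e^{-\phi(y-m)^2/2}.
\end{equation}
For a.e.\ $y$ this holds for all rational $\tau>0$, and so for all $\tau>0$ by continuity.

Let $\mathcal D$ consist of the functions which, for large $\tau$, are absolutely convergent series $\sum_jb_je^{-\lambda_j\tau}$ with $0\le\lambda_0<\lambda_1<\dots\to\infty$. This class is an algebra, and it contains $\log(1+D)$ whenever $D\in\mathcal D$ tends to $0$. Each member either vanishes for large $\tau$ or is asymptotic to $be^{-\lambda\tau}$ with $b\ne0$ and $\lambda\ge0$. Factoring out the leading term in (\ref{dirichlet}) shows that, for a.e.\ $y$, the function
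\[
2\log L_y=\{\log(\phi/\tau)-m^2\phi\}+2y\,m\phi-y^2\phi
\]
is a multiple of $\tau$ plus a member of $\mathcal D$. Using three different values of $y$, we conclude that
\[
\phi=c_1\tau+D_1,\qquad m\phi=c_2\tau+D_2,\qquad \log(\phi/\tau)-m^2\phi=c_3\tau+D_3,\qquad D_i\in\mathcal D .
\]
Here $c_1>0$ because $\phi\to\infty$, and $c_2=0$ because $m\to0$. Then $m^2\phi=D_2^2/\phi\to0$, so $c_3=0$. With $x=D_1/(c_1\tau)$ the third equation becomes
\[
D_3-\log c_1=\frac{D_1-D_2^2}{\phi}+\Big\{\log(1+x)-\frac{x}{1+x}\Big\}.
\]
The expression in braces is $(1+o(1))x^2/2$. Thus each of the three expressions either vanishes for large $\tau$ or is asymptotic to a nonzero multiple of $\tau^{-i}e^{-\lambda\tau}$ for some $\lambda$, with $i=0,1,2$ respectively. No two such functions have the same order, so all three vanish. Hence $D_1=D_2=0$.

For all large $\tau$, therefore, $g(\zeta/\sqrt\tau)$ has mean $0$ and variance $s^2/\tau$, where $s^2=1/c_1$. By the uniqueness theorem for Laplace transforms in the variable $z^2/2$, we get $g(z)+g(-z)=0$ and $g(z)^2+g(-z)^2=2s^2z^2$ a.e.
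\end{proof}

\begin{theorem}\label{th:doa}
Assume $A0$, fix $p\in(0,1)$, and define $a_n$ and $e_n$ by (\ref{norming}). The following are equivalent.
\begin{enumerate}
\item[(i)] There are $\alpha_n>0$ and $\beta_n$ such that $(G_n(p)-\beta_n)/\alpha_n\dto N(0,1)$.
\item[(ii)] $(G_n(p)-G(p))/a_n\dto N(0,1)$.
\item[(iii)] For all $\varepsilon>0$ and $L>0$,
\begin{gather}
nP(|W_1|>\varepsilon na_n)\to0,\label{N1}\\
\int_0^L\Big\{\big|\Delta(z/\sqrt n)+\Delta(-z/\sqrt n)\big|+\big|\,|\Delta(z/\sqrt n)|-e_nz\,\big|\Big\}\,dz=o(a_n).\label{N2}
\end{gather}
\end{enumerate}
When they hold, $\sqrt n\,a_n$ is slowly varying.
\end{theorem}

\begin{proof}
If $Q$ has a jump $J$ at $p$, then (i) and (ii) fail by Remark~\ref{rem:jump} and convergence of types. So does (\ref{N2}), since $a_n$ is bounded and $\Delta(t)+\Delta(-t)\to2J$. We may thus assume that $Q$ is continuous at $p$. Clearly (ii) implies (i).

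Assume (i). Starting from any subsequence, pass to a further one as in Lemma~\ref{lem:comp}(b). By Cram\'er's theorem, $S$ and $g(Z)$ are normal. We show that $g(\lambda Z)$ is normal for every $\lambda>0$, and for this we may suppose that $g$ is not a.e.\ zero. Let $n'=\lfloor n/\lambda^2\rfloor$. Along a further subsequence, Lemma~\ref{lem:comp} applies to $n'$ with limits $\tilde S$ and $\tilde g$, and $\alpha_n/\alpha_{n'}\to\ell\in[0,\infty]$. We have
\[
g_{n'}(z)=\frac{\alpha_n}{\alpha_{n'}}\,g_n\big(z\sqrt{n/n'}\big).
\]
As $\tilde g$ is finite, it follows that $\ell<\infty$ and $\tilde g(z)=\ell g(\lambda z)$ a.e. If $\ell=0$, then $\tilde S$ is constant by Lemma~\ref{lem:sum}(b), contradicting $\tilde S+\tilde g(Z)\sim N(0,1)$. So $\ell>0$, and $g(\lambda Z)=\tilde g(Z)/\ell$ is normal by Cram\'er's theorem.

By Lemma~\ref{lem:rigid}, $g$ is a.e.\ odd with $|g(z)|=s|z|$, so $e_n/\alpha_n\to s$. If $v=\operatorname{Var}(S)$, Lemma~\ref{lem:sum}(c) gives (\ref{tail}) and $d_n/\alpha_n\to\sqrt v$. Since $v+p(1-p)s^2=1$, we have $a_n/\alpha_n\to1$. Thus (\ref{N1}) holds along the subsequence, and so does (\ref{N2}) by bounded convergence. The initial subsequence was arbitrary, which proves (iii).

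Now assume (iii), and take $\alpha_n=a_n$ and $\beta_n=G(p)$. By Remark~\ref{rem:dn}, $\liminf\sqrt na_n>0$. By (\ref{N2}) and (\ref{delta}), the monotone functions $h_n$ are bounded in every $L^1[-L,L]$, and hence pointwise. So every subsequence has a further one along which $h_n$ and $c/(\sqrt na_n)$ converge, $d_n/a_n\to\sqrt v$ and $e_n/a_n\to s$, where $v+p(1-p)s^2=1$. By (\ref{N2}) the limit $g$ of $g_n$ is a.e.\ odd with $|g(z)|=s|z|$. Hence $g(Z)\sim N(0,p(1-p)s^2)$.

If $n'/n\to\tau\in(0,\infty)$, then $e_{n'}/a_n\to s/\sqrt\tau$. Lemma~\ref{lem:sum}(c) gives $n'K(n'xa_n)\to v/(\tau x^2)$, and so $d_{n'}/a_n\to\sqrt{v/\tau}$. Therefore $a_{n'}/a_n\to\tau^{-1/2}$. This limit does not depend on the subsequence, so $\sqrt na_n$ is slowly varying. In particular $x_n=na_n$ satisfies $x_n\le x_{2n}\le\frac32x_n$ for large $n$, and (\ref{N1}) yields
\[
E|\eta|\ind_{|\eta|>x_n}\le\sum_{j\ge0}x_{2^{j+1}n}P(|\eta|>x_{2^jn})\le o(a_n)\sum_{j\ge0}(3/4)^j=o(a_n).
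\]
By Lemma~\ref{lem:sum}(c), $S_n/a_n\dto N(0,v)$ along the subsequence. Lemma~\ref{lem:comp}(a) then gives the limit $N(0,1)$, and (ii) follows.
\end{proof}

Condition (\ref{N2}) permits the slope of $G$ at $p$ to depend on the scale, and even to change sign. At the rate $\sqrt n$ this freedom disappears.

\begin{theorem}\label{th:clt}
Assume $A0$ and fix $p\in(0,1)$.
\begin{enumerate}
\item[(a)] $U_n(p)$ is tight if and only if $EW_1^2<\infty$ and $Q(p+t)-Q(p)=O(t)$ as $t\to0$.
\item[(b)] $U_n(p)$ converges in law if and only if $EW_1^2<\infty$ and $Q$ has finite one-sided derivatives $Q'_+$ and $Q'_-$ at $p$. The limit is
\[
S+(c-2Q_+')Z\ind_{Z>0}+(c-2Q_-')Z\ind_{Z<0},
\]
where $S\sim N(0,E\eta^2)$ is independent of $Z$.
\item[(c)] $U_n(p)$ has a normal limit if and only if $EW_1^2<\infty$ and $Q$ is differentiable at $p$. The limit is then $N(0,\operatorname{Var}(\theta_p))$.
\end{enumerate}
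\end{theorem}

\begin{proof}
By Remark~\ref{rem:jump} we may assume that $Q$ is continuous at $p$. Take $\alpha_n=n^{-1/2}$ and $\beta_n=G(p)$. Since $Q$ is monotone, $h_n(\pm1)$ are bounded exactly when $Q(p+t)-q=O(t)$. Part (a) and the sufficiency in (b) now follow from Lemmas~\ref{lem:sum}(a) and~\ref{lem:comp}.

Suppose that $U_n(p)$ converges in law. Let $h$ be any subsequential limit of $h_n$, and $g(z)=cz-2h(z)$. By (a), $|g(z)|\le C|z|$ and $S\sim N(0,E\eta^2)$. The characteristic function of $S$ has no zeros, so the law $\nu$ of $g(Z)$ does not depend on $h$. Passing to $n'=\lfloor n/\lambda^2\rfloor$ shows that $h(\lambda\,\cdot)/\lambda$ is a.e.\ equal to another subsequential limit. Thus $g(\lambda Z)/\lambda\sim\nu$ for all $\lambda>0$. Taking two moments and using uniqueness of Laplace transforms, we get
\[
g(z)+g(-z)=b_1z,\qquad g(z)^2+g(-z)^2=b_2z^2\qquad\text{for a.e.\ }z>0,
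\]
where $b_1,b_2$ depend only on $\nu$. So there is a finite set $\Lambda$, the same for all $h$, with $h(z)/z\in\Lambda$ for a.e.\ real $z$.

Suppose that $\rho(t)=\{Q(p+t)-q\}/t$ has no limit as $t\downarrow0$. Choose
\[
\liminf_{t\downarrow0}\rho(t)<\rho_1<\rho_2<\limsup_{t\downarrow0}\rho(t)\qquad\text{with }[\rho_1,\rho_2]\cap\Lambda=\emptyset .
\]
There are arbitrarily small $t'<t''$ with $\rho(t')>\rho_2$ and $\rho(t'')<\rho_1$. Put
\[
t_2=\inf\{t\ge t':\rho(t)<\rho_1\},\qquad t_1=\sup\{t\in[t',t_2]:\rho(t)>\rho_2\}.
\]
Then $\rho_1\le\rho\le\rho_2$ on $(t_1,t_2)$, and $t_1\rho_2\le t_2\rho_1$ because $t\rho(t)$ is nondecreasing. A limit of $h_n$ along $n=\lfloor t_1^{-2}\rfloor$ therefore has $h(z)/z\in[\rho_1,\rho_2]$ for all $1<z<\rho_2/\rho_1$, a contradiction. Hence $Q_+'$ exists. The same argument applies to $\{q-Q(p-t)\}/t$, which proves (b).

By Cram\'er's theorem, the limit in (b) is normal only if its part involving $Z$ is normal. If the two slopes have a nonpositive product, that part has one sign, so it is normal only when both slopes vanish. If the product is positive, its density jumps at $0$ unless the slopes agree. This proves (c).
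\end{proof}

For the functional theorems we need more notation. Let $EW_1^2<\infty$, and put $\GG_nf=n^{-1/2}\sum_i\{f(\xi_i)-\int_0^1f\}$. The families $\{\ind_{(0,s)}:0\le s\le1\}$ and $\{(x-Q)_+:x\le x_0\}$ are pointwise ordered and have square-integrable envelopes. Together with $Q$ they form a Donsker class \citep[Chapter 19]{vdV}. Let $\GG$ be the Gaussian limit of $\GG_n$, with paths continuous for the $L^2$ distance, and set
\[
B(s)=-\GG\ind_{(0,s)},\qquad I(s)=-\GG(Q(s)-Q)_+\quad(0<s<1),\qquad I(1)=\GG Q .
\]
Then $B$ is a Brownian bridge and $I(0+)=0$. Where $Q$ is differentiable, let
\begin{equation}\label{limit}
U(p)=\frac{I(p)}p+\frac{I(1)-I(p)}{1-p}-2Q'(p)B(p).
\end{equation}
This is a centered Gaussian process with $\operatorname{Cov}(U(p),U(p'))=\operatorname{Cov}(\theta_p,\theta_{p'})$.

Write $Q_n(u)=W_{(\lfloor nu\rfloor+1)}$ and $I_n(t)=\sqrt n\int_0^t(Q_n-Q)$. With $t=k/n$ we have the identity
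\begin{equation}\label{identity}
U_n(p)=\frac{I_n(t)}t+\frac{I_n(1)-I_n(t)}{1-t}+\sqrt n\{M(t)-M(p)\}-\sqrt nH_n(p).
\end{equation}
The limit theory of $I_n$ goes back to \citet{Goldie}, and what we need has a short proof. The integral $\int_0^tQ$ is the maximum over $x$ of $tx-\int_0^1(x-Q)_+$, attained at $x=Q(t)$. The same is true of $Q_n$, so
\begin{equation}\label{sandwich}
-\GG_n(Q(t)-Q)_+\le I_n(t)\le-\GG_n(Q_n(t)-Q)_+ .
\end{equation}
Since $(Q(2\delta)-Q)_+\to0$ in $L^2$ as $\delta\to0$, asymptotic equicontinuity of $\GG_n$ gives
\begin{equation}\label{small}
\lim_{\delta\to0}\limsup_nP\Big(\sup_{t\le\delta}|I_n(t)|>\varepsilon\Big)=0,\qquad\varepsilon>0 .
\end{equation}

\begin{theorem}\label{th:fclt}
Assume $A0$, let $0<a<b<1$, and give $D[a,b]$ the $J_1$ topology. The following are equivalent.
\begin{enumerate}
\item[(i)] $U_n$ is tight in $D[a,b]$.
\item[(ii)] $U_n$ converges weakly in $D[a,b]$.
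\item[(iii)] $EW_1^2<\infty$, $Q$ has a finite two-sided derivative at each point of $[a,b]$, and the restriction of $Q'$ to $[a,b]$ is continuous.
\end{enumerate}
The limit is then the continuous Gaussian process $U$.
\end{theorem}

\begin{proof}
Either of (i) and (iii) implies that $EW_1^2<\infty$ and that $Q(p+t)-Q(p)=O(t)$ at each $p\in[a,b]$; for (i), use Theorem~\ref{th:clt}(a). So $Q(k/n)$ and $Q_n(k/n)$ tend to $Q(p)$ in probability, uniformly on $[a,b]$. Put $Y_n=\sqrt nH_n/2$. As $M$ is locally Lipschitz, (\ref{identity}) and (\ref{sandwich}) give
\begin{equation}\label{smoothpart}
U_n(p)+2Y_n(p)\Rightarrow\frac{I(p)}p+\frac{I(1)-I(p)}{1-p},
\end{equation}
and the limit is continuous. Jointly with this, the uniform quantile processes $\sqrt n(\xi_{(k+i)}-p)$, $i=-1,0,1$, all converge to $B$.

Under (iii), $Q(p+t)-Q(p)=tQ'(p)+o(t)$ uniformly in $p\in[a,b]$; an increment that crosses $a$ or $b$ is split at that point. Hence $Y_n\Rightarrow Q'B$ jointly with (\ref{smoothpart}), and $U_n\Rightarrow U$. Thus (iii) implies (ii), which implies (i).

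Assume (i). Since the limit in (\ref{smoothpart}) is continuous, $Y_n$ is tight. For large $n$, the probability that $\xi_{(k)}\ge p+n^{-1/2}$ is bounded away from zero uniformly in $p\in[a,b]$. On that event, $Y_n(p)\ge\sqrt n\{Q(p+n^{-1/2})-Q(p)\}$. As $\sup|Y_n|=O_p(1)$, there is $C$ with $Q(p+n^{-1/2})-Q(p)\le Cn^{-1/2}$ for all $p\in[a,b]$ and all large $n$. Summing increments and letting $n\to\infty$ shows that $Q$ is Lipschitz on $[a,b]$.

Let $(Y,B)$ be a subsequential joint limit of $Y_n$ and the uniform quantile process. The largest uniform spacing is $O_p(n^{-1}\log n)$. So the jumps of $Y_n$ tend to zero uniformly on compact subsets of $(a,b)$, and $Y$ is continuous on $[a,b)$. For fixed $p\in[a,b]$, let $h$ be any limit, along a further subsequence, of $h_n(z)=\sqrt n\{Q(p+z/\sqrt n)-Q(p)\}$. It is finite, and a.s.\ continuous at $B(p)$. Therefore the three variables $\sqrt n\{W_{(k+i)}-Q(p)\}$, $i=-1,0,1$, converge jointly to the same limit $h(B(p))$. Taking $p=b$ gives $Y_n(b)-Y_n(b-)\pto0$. Hence $Y$ is continuous on $[a,b]$, and
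\begin{equation}\label{Yh}
Y(p)=h(B(p))\quad\text{a.s.}
\end{equation}
for every such $p$ and $h$.

In particular, $Y(p)=Q'(p)B(p)$ a.s.\ at each point of differentiability. By Fubini's theorem, almost every path satisfies this equation for a.e.\ $p$. With positive probability $B>0$ on $[a,b]$, and on such a path $Y/B$ is continuous. So $Q'$ agrees a.e.\ with a continuous function $\chi$, and $Q(p)=Q(a)+\int_a^p\chi$ on $[a,b]$. It follows that $Y=\chi B$ for every subsequential limit. By (\ref{Yh}), at $p=a$ and $p=b$ every limit $h$ equals $\chi(p)z$. Thus $h_n(\pm1)\to\pm\chi(p)$, and by monotonicity $Q$ has the two-sided derivative $\chi(p)$ at the endpoints as well.
\end{proof}

We now include every step of $G_n$. Fix $r\ge0$ and let $w(p)=\{p(1-p)\}^r$. Put $V_n=wU_n$ on $[\frac1{2n},1-\frac3{2n}]$, the interval between the midpoints of the first and last steps. Extend $V_n$ to $[0,1]$ by its values at these two points. For continuously differentiable $Q$, let
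\[
\kappa_j=2^{-j(r+1/2)}\max\{Q'(p):2^{-j-1}\le\min(p,1-p)\le2^{-j}\},\qquad j\ge1 .
\]
The test below is of the kind found by \citet{Chibisov} and \citet{OReilly} for weighted uniform processes; see \citet{CH} for general quantile processes. It requires no monotonicity or regular variation of $Q'$.

\begin{theorem}\label{th:whole}
Assume $A0$. The process $V_n$ converges weakly in $D[0,1]$ if and only if $EW_1^2<\infty$, $Q$ is continuously differentiable on $(0,1)$, and
\begin{equation}\label{test}
\sum_{j\ge1}\exp(-\varepsilon/\kappa_j^2)<\infty\quad\text{for every }\varepsilon>0,
\end{equation}
where terms with $\kappa_j=0$ are zero. The limit is then the continuous extension of $wU$ to $[0,1]$.
\end{theorem}

\begin{proof}
Replacing $(W_i,\xi_i,p,k)$ by $(-W_i,1-\xi_i,1-p,n-k)$ changes the sign of (\ref{ecf}) and, for continuous $Q$, of $G$. We therefore give the arguments only at the endpoint $0$.

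\emph{Necessity.} If $V_n$ converges, then so does $U_n$ in $D[a,b]$ for all $a,b$ outside a countable set. By Theorem~\ref{th:fclt}, $EW_1^2<\infty$, $Q$ is continuously differentiable, and the limit has the law of $wU$ on $(0,1)$. So $wU$ has a.s.\ a finite limit at $0$. The identity
\[
(Q(p)-Q)_+-(Q(s)-Q)_+=\int_s^p\ind_{(0,x)}Q'(x)\,dx
\]
gives $I'=Q'B$. In particular, $I$ is adapted to the completed filtration $(\mathcal F_p)$ of $B$. Put $\Psi(p)=I(p)/p-2I'(p)$. By (\ref{limit}), $p^r\Psi(p)$ converges a.s.\ as $p\to0$. The limit is constant by Blumenthal's zero--one law, and it is $0$ by symmetry.

Let $p_j=2^{-j-2}$. On $[p_j,4p_j]$, use a tilde to denote subtraction of the conditional mean given $\mathcal F_{p_j}$. Let $\sigma_j$ be the maximum of $\|\tilde\Psi(p)\|_2$ on this interval, attained at $s_j$. We have $\tilde I(p_j)=0$ and
\[
\big(\tilde I(p)/\sqrt p\big)'=-\tilde\Psi(p)/(2\sqrt p).
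\]
Minkowski's inequality gives $\|\tilde I(p)\|_2\le p\sigma_j$. Since $2Q'\tilde B=\tilde I/p-\tilde\Psi$, it follows that $Q'(p)\|\tilde B(p)\|_2\le\sigma_j$. On $[2p_j,4p_j]$,
\[
\operatorname{Var}\tilde B(p)=\frac{(p-p_j)(1-p)}{1-p_j}\ge\frac{p_j}2 .
\]
So $\kappa_j^0\le Cs_j^r\sigma_j$, where $\kappa_j^0$ is defined like $\kappa_j$ using only $p\le1/2$.

Given $\varepsilon>0$, there is $j_0$ such that, with positive probability, $s_j^r|\Psi(s_j)|\le\varepsilon$ for all $j\ge j_0$. Conditionally on $\mathcal F_{p_j}$, the values $\Psi(s_i)$ with $i\ge j+2$ are known, and $\Psi(s_j)$ is normal with variance $\sigma_j^2$. A normal law of given variance puts most mass on a symmetric interval when it is centered. By successive conditioning,
\[
\prod P(s_j^r\sigma_j|\zeta|\le\varepsilon)>0,
\]
where the product is over the even $j\ge j_0$, or over the odd $j\ge j_0$. Hence $\sum_jP(\kappa_j^0|\zeta|>C\varepsilon)<\infty$ for every $\varepsilon$. As $P(|\zeta|>x)$ is at least a constant times $e^{-x^2}$, this gives (\ref{test}) for $\kappa_j^0$.

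\emph{Sufficiency.} Call a pair $(p,k)$ admissible if $np\ge1/2$, $1\le k\le n$ and $|k-np|\le2$. This covers both order statistics in (\ref{ecf}), also after reflection, and it implies $p/3\le k/n\le5p$. Call $R_n(p,k)$ negligible if, for every $\varepsilon>0$,
\[
\lim_{\delta\to0}\limsup_nP(\sup|R_n|>\varepsilon)=0,
\]
the supremum being over admissible pairs with $p\le\delta$. We show that $V_n(p)-w(p)I_n(1)$ is negligible. The oscillation of $V_n$ near the endpoints is then small in the same sense, and Theorem~\ref{th:fclt} completes the proof.

First consider $p^r\sqrt n\{W_{(k)}-Q(p)\}$. Both $\max_kn\xi_{(k)}/k$ and $\max_kk/(n\xi_{(k)})$ are bounded in probability \citep[Section 10.4]{SW}. So, for a large integer $L$, the event $\Omega_n$ that $2^{-L}p\le\xi_{(k)}\le2^Lp$ for all admissible pairs has probability as close to $1$ as we wish, uniformly in $n$. For $j>L$ with $n2^{-j}\ge1/2$, let $\omega_j$ be the supremum of $\sqrt{n2^j}\,|\xi_{(k)}-p|$ over admissible pairs with $2^{-j-1}\le p\le2^{-j}$. If $\Gamma_n$ is the empirical distribution function of the $\xi_i$, then on $\Omega_n$
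\[
\omega_j\le2^L\sqrt{n2^{-j}},\qquad \omega_j\le3+\sqrt{n2^j}\sup_{s\le2^{L-j}}|\Gamma_n(s)-s| .
\]
Doob's inequality for exponentials of the martingale $(\Gamma_n(s)-s)/(1-s)$, with Bernstein's bound, gives for $u\le1/2$
\[
P\Big(\sup_{s\le u}n|\Gamma_n(s)-s|>y\Big)\le2\exp\Big\{-\frac{y^2}{8(nu+y)}\Big\}.
\]
Take $u=2^{L-j}$ and $y=(x-3)\sqrt{n2^{-j}}$. By the first bound on $\omega_j$, only $y\le nu$ matters. Thus
\[
P(\Omega_n,\ \omega_j>x)\le2\exp\{-(x-3)^2/2^{L+4}\},\qquad x\ge3 .
\]
By the mean value theorem, on $\Omega_n$ and for the pairs defining $\omega_j$,
\[
p^r\sqrt n|W_{(k)}-Q(p)|\le C_L\,\omega_j\max_{|i-j|\le L}\kappa_i .
\]
These maxima also satisfy (\ref{test}), and in particular they tend to zero. A union bound over $j$ shows that $p^r\sqrt n\{W_{(k)}-Q(p)\}$ is negligible, and hence so is $p^r\sqrt nH_n(p)$.

Next consider $p^rI_n(t)/t$, where $t=k/n$. For $r\ge1$ it is negligible by (\ref{small}). Let $r<1$ and $s_0=1/(2n)$. Given $\varepsilon>0$, the preceding step shows that for small $\delta$ and large $n$, with probability close to $1$, we have $\sqrt n|Q_n(s)-Q(s)|\le\varepsilon s^{-r}$ on $[s_0,5\delta]$. The function $Q_n$ is constant on $(0,s_0]$, and $Q'(s)=o(s^{-r-1/2})$ because $\kappa_j\to0$. On this event, for $s_0\le t\le5\delta$,
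\[
|I_n(t)|\le\varepsilon\int_0^ts^{-r}\,ds+\sqrt n\int_0^{s_0}sQ'(s)\,ds\le\Big\{\frac{\varepsilon}{1-r}+o(1)\Big\}t^{1-r}.
\]
So this term is again negligible. By (\ref{small}), $\{I_n(1)-I_n(t)\}/(1-t)-I_n(1)$ is negligible too.

It remains to treat the deterministic term in (\ref{identity}). Finite variance implies that $Q(s)$ and $\mu_l(s)$ are $o(s^{-1/2})$ as $s\to0$. Hence $\mu_u'(s)=o(s^{-1/2})$. Also
\[
\mu_l'(s)=\frac{Q(s)-\mu_l(s)}s=\frac1{s^2}\int_0^suQ'(u)\,du=o(s^{-r-1/2}),
\]
by the first expression if $r\ge1$ and by the second if $r<1$. Therefore $p^r\sqrt n|M(t)-M(p)|\le o(1)/\sqrt{np}$ as $p\to0$, uniformly in $n$, and this is negligible.
\end{proof}

We finish the section with three examples.

\begin{example}\label{exotic}
The ECF can be asymptotically normal when the sample median is not. For $0<t\le e^{-4}$, let $\rho(t)$ be piecewise linear in $x=\log(1/t)$, with value $2$ at $x=j^2$ and value $1$ at $x=j^2+1/j$, for $j\ge2$. Put $Q(1/2\pm t)=\pm t\rho(t)$ and $Q(1/2)=0$. Then $(t\rho)'=\rho-d\rho/dx\ge3/4$. Extend $Q$ to $(0,1)$ continuously and symmetrically by two linear pieces, with the positive slope for which $8\int_{1/2}^1Q=3$. The resulting $F$ is invertible on its compact support and has a bounded density.

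At $p=1/2$ we have $c=3$, so $\Delta(t)=\{3-2\rho(|t|)\}t+o(t)$. Every subsequence has a further one along which $\rho(z/\sqrt n)$ converges, for a.e.\ $z>0$, either to a constant or to $1+\ind_{z>z_0}$ for some $z_0>0$. In both cases $|3-2\rho(z/\sqrt n)|$ has a constant limit. Thus (\ref{N2}) holds, and (\ref{N1}) is trivial. By Theorem~\ref{th:doa},
\[
(G_n(1/2)-G(1/2))/a_n\dto N(0,1),
\]
with $na_n^2$ oscillating between $E\eta^2$ and $E\eta^2+1/4$. On the other hand, $\sqrt nW_{(k)}\dto Z(1+\ind_{|Z|>1})$ along $n=\lfloor e^{2j^2}\rfloor$. By convergence of types, no norming and centering make $W_{(k)}$ converge to $N(0,1)$.
\end{example}

\begin{example}
Student's distribution with two degrees of freedom has infinite variance and $Q(p)=(2p-1)/\sqrt{2p(1-p)}$. Integration gives $G\equiv0$, so $e_n=0$. Also $x^2K(x)\sim\{p^{-2}+(1-p)^{-2}\}\log x$ and $P(|W_1|>x)\sim x^{-2}$. Theorem~\ref{th:doa} gives
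\[
\sqrt{n/\log n}\;G_n(p)\dto N\big(0,\tfrac12\{p^{-2}+(1-p)^{-2}\}\big).
\]
\end{example}

\begin{example}
For the standard normal law, $\kappa_j$ is of order $2^{-j(r-1/2)}j^{-1/2}$, so $V_n$ converges if and only if $r\ge1/2$. For the exponential law, $\kappa_j$ is of order $2^{-j(r-1/2)}$, and the condition is $r>1/2$. For the uniform law, $r=0$ is allowed. Finally, let $Q(1/2+t)=3t+t^2\sin(1/t)$ with $Q(1/2)=0$. Then $U_n(p)$ is asymptotically normal for every $p$, but $U_n$ is not tight in $D[a,b]$ when $a<1/2<b$.
\end{example}

\section{Concluding Remarks}

At the rate $\sqrt n$, cancellation between the trimmed means and the quantiles does not weaken the conditions for a normal limit: one needs a finite variance and a differentiable quantile function. With general norming it does. The quantiles enter through the increments of $G$, which is not monotone, and a reversal of the slope of $G$ leaves the limit law unchanged. Lemma~\ref{lem:rigid} shows that such reversals are the only departures from linearity that a normal limit allows.

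We have not classified the non-normal limits of $G_n(p)$ under general norming. Lemma~\ref{lem:comp} still represents them as $S+g(Z)$ when $Q$ is continuous at $p$, but Cram\'er's theorem no longer identifies the two summands. Another question is the behavior of the zero of $G_n$ when $G(p_0)=0$ and (\ref{N1}) and (\ref{N2}) hold at $p_0$, but $G'(p_0)$ does not exist. The linearization used by \citet{BPD2} is then unavailable.

\end{document}
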